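\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{notation}{Notation}

\newcommand{\dist}{\mathrm{dist}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Two-machine routing open shop on a tree:\\ worst-case instances and the limits of instance reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chernykh and Lgotina proposed an instance reduction for the two-machine routing open shop on a tree. In three of its four outcomes the instance is normal, that is, its optimum equals the standard lower bound. We determine how far such guarantees can be extended. Apart from two degenerate cases, which are normal, an instance has a \emph{profile}: the distance to one critical node, the weights of the jobs and branches at that node, and the machine loads including travel. For every profile we find the exact worst-case optimum and construct an instance attaining it. This gives a necessary and sufficient condition, testable in linear time, for all instances with a given profile to be normal. The resulting class strictly contains the one recognized by the reduction, and the coefficient $3/2$ in the known load condition drops to $1$, which is best possible.

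We also establish two further limits. Deciding whether the network, the job lengths and the machine loads together force normality is NP-complete already for reduced instances with equal machine loads. On a uniformly random tree with unit edges and one job of bounded length per node, the reduction ends in its unresolved fourth outcome with probability tending to one.

\medskip\noindent
\textbf{Keywords:} scheduling; routing open shop; standard lower bound; instance reduction; normal instance; optima localization; random tree
\end{abstract}

\section{Introduction}

In the two-machine open shop every job needs one operation on each machine. The two operations may be performed in either order, but not simultaneously. Gonzalez and Sahni \cite{GoSa} showed that the optimal makespan is the larger of the maximal machine load and the maximal job length. In the \emph{routing open shop} \cite{ABC05,ABC06} the jobs are placed at the nodes of a network, and the machines must travel to them from a depot and come back. The natural analogue of the Gonzalez--Sahni value, the \emph{standard lower bound} $\bar R$, is no longer always attained. Instances that attain it are called \emph{normal}.

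The problem is NP-hard with two machines and two nodes \cite{ABC06}, although this case admits an FPTAS \cite{Ko}. On two nodes the optimum is at most $\frac65\bar R$, and this is tight \cite{ABC05}. Chernykh and Pyatkin \cite{ChPya17} refined that estimate by taking the total load into account. The bound $\frac65\bar R$ is also known for trees, and $\frac43\bar R$ holds for all networks; see \cite{Ch21} for an account. The proportionate problem on a tree is studied in \cite{ChKrSh}.

A second line of work looks for conditions that guarantee normality. Chernykh and Pyatkin \cite{ChPya17,ChPya21} obtained such conditions from \emph{superoverloaded} nodes, whose recognition is NP-complete. The work closest to ours is that of Chernykh and Lgotina \cite{ChLg}, who reduce any instance on a tree by merging jobs and contracting edges. Three of the four outcomes of their reduction imply normality. The fourth is left without a guarantee, and they ask how often it occurs.

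\medskip

The reduction uses the network, the job lengths and the value of $\bar R$. It does not look at how the length of an individual job is divided between the machines. We ask how much can be deduced from information of this kind. The decisive data are concentrated at one node, and we call them the \emph{profile} of the instance. Every instance has a profile, except in two degenerate cases that are normal. Our results are as follows.
\begin{itemize}
\item For every profile we give a formula for the largest optimum of an instance with that profile, together with an extremal instance (Theorem~\ref{th:main}).
\item We characterize the profiles that force normality (Theorem~\ref{th:crit}). Together with the degenerate cases they cover all three good outcomes of the reduction, and they can be recognized and scheduled in linear time. The load condition of \cite[Theorem~5.3]{ChLg} holds with coefficient $1$ in place of $\frac32$, and with no smaller one (Corollary~\ref{cor:one}). The formula also refines the $\frac65$ bound: the gap is at most quadratic in the largest weight at the critical node (Corollary~\ref{cor:gap}).
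\item For reduced instances of the fourth type with equal machine loads and a last edge of positive length, the job lengths force normality only if they satisfy an exact subset-sum equation. Recognizing this is NP-complete (Theorem~\ref{th:lengths}).
\item On uniformly random trees with unit edges and one job of bounded length per node, the fourth outcome has probability $1-o(1)$ (Theorem~\ref{th:random}). This answers the question of \cite{ChLg} for that model.
\end{itemize}

Section~\ref{sec:prelim} fixes the notation and recalls the reduction. Profiles are introduced in Section~\ref{sec:profile}. Section~\ref{sec:main} contains the extremal instances and the matching schedules, and Section~\ref{sec:cond} derives the conditions of normality. Section~\ref{sec:fourth} deals with the fourth outcome. Two open problems are stated in Section~\ref{sec:concl}.

\section{Preliminary notes}\label{sec:prelim}

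An instance of $RO2|G=tree|R_{\max}$ consists of a tree $G$ with edge lengths $\tau(e)\ge0$, a depot $v_0$, and $n$ jobs located at the nodes. Every node other than the depot holds at least one job. Job $J_j$ has an operation of duration $a_j\ge0$ on machine $M_1$ and one of duration $b_j\ge0$ on $M_2$; the same symbols denote the operations. Both machines start from $v_0$ at time $0$ and move at unit speed. An operation is performed at the node of its job, without interruption. Two operations of one job, or of one machine, may not overlap. The makespan is the time by which both machines have finished and returned to $v_0$, and $R^*$ denotes its minimum. We allow rational data, which can be made integral by scaling.

\begin{notation}\leavevmode
\begin{itemize}
\item $d_j=a_j+b_j$ is the \emph{length} of $J_j$, and $\Delta(u)$ is the total length of the jobs at node $u$.
\item $\ell_1=\sum a_j$ and $\ell_2=\sum b_j$ are the \emph{machine loads}, and $\sigma=|\ell_1-\ell_2|$.
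\item $T^*=2\sum_e\tau(e)$ is the length of a shortest tour of $G$.
\item $G_u$ is the subtree formed by $u$ and its descendants when $G$ is rooted at $v_0$.
\item $W(G_u)=\sum_{x\in V(G_u)}\Delta(x)+4\sum_{e\in E(G_u)}\tau(e)$ is the \emph{weight} of $G_u$, as in \cite{ChLg}.
\end{itemize}
\end{notation}

Writing $u_j$ for the node of $J_j$, the standard lower bound \cite{ABC05} is
\[
\bar R=\max\Bigl\{\ell_1+T^*,\ \ell_2+T^*,\ \max_j\bigl(d_j+2\dist(v_0,u_j)\bigr)\Bigr\}.
\]
A schedule of makespan $\bar R$ is \emph{normal}, and so is an instance that has one. Note that
\begin{equation}\label{eq:total}
W(G)=\ell_1+\ell_2+2T^*\le2\bar R.
\end{equation}

The reduction of \cite{ChLg} uses two transformations. An \emph{aggregation} replaces several jobs at one node by a single job, adding up their durations on each machine. A \emph{contraction} applies to an edge $e=[u',u]$ such that $u\ne v_0$ is a leaf with a single job. It deletes $u$, moves the job to $u'$, and adds $2\tau(e)$ to both of its operations. Neither transformation can decrease $\bar R$. A transformation is \emph{valid} if it leaves $\bar R$ unchanged.

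\begin{definition}[\cite{ChLg,ChPya17}]
A node $u$ is \emph{overloaded} if $\Delta(u)>\bar R-2\dist(v_0,u)$. It is \emph{superoverloaded} if its jobs can be split into three sets such that each set has total length at most $\bar R-2\dist(v_0,u)$, while any two together exceed this value. An edge $e=[u',u]$ leading to a leaf $u\ne v_0$ with a single job $J_j$ is \emph{overloaded} if $d_j+4\tau(e)>\bar R-2\dist(v_0,u')$.
\end{definition}

The reduction ends with one of the following \cite[Lemma~3.6 and Section~6]{ChLg}:
\begin{enumerate}
\item a single node;
\item a chain from the depot whose last edge is overloaded;
\item a chain from the depot whose last node is superoverloaded and holds three jobs;
\item a chain from the depot whose last node is overloaded and holds two jobs.
\end{enumerate}
In the first three cases the initial instance is normal \cite[Theorem~4.3]{ChLg}. The outcome may depend on the order of the transformations, so we compare our results with the most favourable order.

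\begin{definition}
An instance is \emph{resolved by reduction} if some sequence of valid transformations produces a single node, an overloaded edge or a superoverloaded node.
\end{definition}

\section{Profile of an instance}\label{sec:profile}

Call a node $u$ \emph{saturated} if $W(G_u)+2\dist(v_0,u)>\bar R$. The next statement is a version of \cite[Proposition~3.5]{ChLg} for subtrees.

\begin{proposition}\label{pr:chain}
The saturated nodes, if there are any, form a chain starting at $v_0$.
\end{proposition}

\begin{proof}
If $u'$ is the parent of $u$, then $W(G_{u'})\ge W(G_u)+4\tau([u',u])$. Hence the parent of a saturated node is saturated. If $u$ and $x$ were saturated and neither were an ancestor of the other, we would have
\[
W(G)\ge W(G_u)+W(G_x)+4\max\{\dist(v_0,u),\dist(v_0,x)\}>2\bar R,
\]
contrary to \eqref{eq:total}.
\end{proof}

The last node $v$ of this chain is the \emph{critical node}. Put
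\[
D=\dist(v_0,v),\qquad L=\bar R-2D,\qquad A=\ell_1+T^*-2D,\qquad B=\ell_2+T^*-2D,
\]
so that $A,B\le L$. We divide the instance into \emph{items}.
\begin{itemize}
\item Each job at $v$ is an item.
\item For each child $u$ of $v$, the subtree $G_u$ with its jobs and the edge $[v,u]$ is an item, called a \emph{branch}.
\item All remaining jobs, and all remaining edges that are not on the chain from $v_0$ to $v$, form the \emph{outer item}.
\end{itemize}
The duration of an item on a machine is the total duration of its jobs on that machine plus twice the total length of its edges. From here until the end of Section~\ref{sec:cond}, the symbols $a_j$ and $b_j$ denote the durations of item $j$, and $w_j=a_j+b_j$ is its \emph{weight}. The outer item has index $0$. The others are numbered so that $w_1\ge\dots\ge w_q$, and we write $W_k=w_1+\dots+w_k$, with $W_0=0$. Then
\[
\sum_{j=0}^qa_j=A,\qquad\sum_{j=0}^qb_j=B,\qquad W_q=W(G_v)>L,\qquad w_0=A+B-W_q<L.
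\]

Machine $M_1$ can perform an item $j\ge1$ in time $a_j$, starting and ending at $v$. It can perform the outer item in time $D+a_0$ while going from $v_0$ to $v$ or from $v$ to $v_0$, or in time $2D+a_0$ on a round trip from $v$. The same holds for $M_2$.

\begin{definition}
An instance is \emph{degenerate} if it has no saturated node or if $w_1>L$. Otherwise it is \emph{regular}.
\end{definition}

The two degenerate cases correspond to outcomes 1 and 2 of the reduction. We include the short proof, which follows \cite[Lemma~4.1]{ChLg}.

\begin{lemma}\label{lem:deg}
A degenerate instance has a normal schedule, which can be built in linear time.
\end{lemma}

\begin{proof}
If no node is saturated, then $W(G)\le\bar R$, and the machines can tour the tree one after the other.

Let $w_1>L$. A job at $v$ has length at most $L$, so item $1$ is the branch of some child $u$. Put $a'=A-a_1$ and $b'=B-b_1$; then $a'+b'<L$. Machine $M_1$ performs all other items during $[0,D+a']$, and then tours $G_u$ as late as is compatible with reaching the depot at time $\bar R$. Machine $M_2$ goes straight to $u$, tours $G_u$, and performs all other items during $[\bar R-D-b',\bar R]$. Each machine has enough time because $A,B\le L$. The two intervals are disjoint because $a'+b'<L$. The two tours of $G_u$ do not overlap because $u$ is not saturated.
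\end{proof}

A job of length $d$ that lies at node $u$ and belongs to item $j$ satisfies $d+2\dist(v_0,u)\le w_j+2D$. Hence $L\le\max\{A,B,w_0,w_1\}$. Since $w_0<L$, every regular instance has $L=\max\{A,B,w_1\}$.

\begin{definition}
A \emph{profile} is a tuple $P=(D;A,B;w_1,\dots,w_q)$ of non-negative rationals with $w_1\ge\dots\ge w_q$ and
\[
\max\{A,B,w_1\}<W_q\le A+B.
\]
It determines $L=\max\{A,B,w_1\}$, $w_0=A+B-W_q$ and $\sigma=|A-B|$.
\end{definition}

Thus each regular instance has a profile, and all instances with profile $P$ have the same lower bound $\bar R=L+2D$. The profile restricts what the reduction can achieve.

\begin{lemma}\label{lem:red}
If a regular instance is resolved by reduction, then $v=v_0$ or $W_q>L+w_1$.
\end{lemma}

\begin{proof}
Let $v\ne v_0$. Valid transformations preserve $\bar R$ and the weight $W(G_u)$ of every surviving node $u$. A saturated node cannot become a leaf with a single job, since that job would violate the definition of $\bar R$. So all saturated nodes survive, and the tree never shrinks to one node. The value $w_0=W(G)-W(G_v)-4D$ is preserved too.

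Suppose that an overloaded edge $e=[u',u]$ appears. Then
\[
W(G_u)+4\tau(e)>\bar R-2\dist(v_0,u'),
\]
so $u'$ is saturated, while the leaf $u$ is not. If $u'=v$, this gives $w_1>L$. Otherwise $G_u$ and $e$ belong to the outer item, and $w_0>L$. Both are impossible.

Hence a superoverloaded node $u$ appears. It is overloaded, and therefore saturated. If $u\ne v$, then $w_0\ge\Delta(u)>L$; so $u=v$. Every job at $v$ is made of whole items. Two of the three sets avoid item $1$, and their total length exceeds $L$. Thus $W_q-w_1>L$.
\end{proof}

\section{Worst-case instances and matching schedules}\label{sec:main}

For a profile $P$ and $2\le k\le q$, define
\[
\varphi_k(x,y)=\min\Bigl\{w_0+w_k,\ \ x+\frac{W_k-x}{k},\ \ y+2D\Bigr\},
\]
and let
\begin{equation}\label{eq:Phi}
\Phi(P)=\max\Bigl\{L,\ \max_{2\le k\le q}\varphi_k(A,B),\ \max_{2\le k\le q}\varphi_k(B,A)\Bigr\}.
\end{equation}
We show that $\Phi(P)+2D$ is exactly the worst optimum for this profile. We begin with the construction.

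\begin{lemma}\label{lem:lower}
For every profile $P$ there is a regular instance on two nodes with profile $P$ and $R^*\ge\Phi(P)+2D$.
\end{lemma}

\begin{proof}
Take an edge $[v_0,v]$ of length $D$. Put a job of length $w_0$ at $v_0$ and jobs of lengths $w_1,\dots,w_q$ at $v$. Any division of these lengths that gives machine loads $A$ and $B$ yields a regular instance with profile $P$. If $\Phi(P)=L$, the proportional division will do.

Otherwise, after renaming the machines if necessary, $\Phi(P)=\varphi_k(A,B)>L$ for some $k\ge2$. Then $t=(W_k-A)/k$ is positive, and so is $w_0$. Define
\[
(a_j,b_j)=\begin{cases}(w_j-t,\ t),&1\le j\le k,\\ (0,\ w_j),&j=0\text{ or }j>k.\end{cases}
\]
We have $kt=W_k-A\le B-w_0\le L-w_0<w_k$, so $a_1,\dots,a_k$ are positive. Their sum is $A$, and therefore the load of $M_2$ is $B$.

Consider any feasible schedule, with makespan $R$. Among the jobs $1,\dots,k$, let $f$ be the first and $g$ the last on $M_1$.

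\textbf{Case 1:} $b_f$ precedes $a_f$, or $b_g$ follows $a_g$. The work at $v$ then spans at least $A+t$ time units. Hence $R\ge A+t+2D$.

In the remaining cases $a_f$ precedes $b_f$, and $b_g$ precedes $a_g$.

\textbf{Case 2:} $b_0$ follows $b_f$, or $b_0$ precedes $b_g$. In the first situation the trip to $v$, the operations $a_f$ and $b_f$, the trip to $v_0$ and the operation $b_0$ take place one after another. The second situation is the same in reverse, with $g$ in place of $f$. Hence $R\ge w_0+w_k+2D$.

\textbf{Case 3:} $b_0$ lies between $b_g$ and $b_f$. Then $M_2$ crosses the edge at least four times, and $R\ge B+4D$.

In every case $R\ge\varphi_k(A,B)+2D$.
\end{proof}

For the opposite inequality, fix a regular instance on an arbitrary tree and a number $C\ge L$. We schedule the items as the jobs of an open shop without travel.

A \emph{block} is a set of items, possibly empty, that is treated as one job. For a block $K$ we write $a_K$, $b_K$ and $w_K$ for the corresponding sums. A \emph{scheme} lists the blocks on each machine, with a bar in each list. Each block stands to the left of the bar on exactly one machine, and that machine processes it first. All operations start as early as these orders allow.

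Every precedence between the machines leads from the left of a bar to the right of a bar. So the precedence graph is acyclic, and a path in it changes machines at most once. The \emph{length} (makespan) of a scheme is therefore the maximum of the two loads and of the \emph{crossing paths}. The crossing path of a block consists of the operations on its first machine up to and including that block, and those on its second machine from that block onwards.

In the schemes below, item $0$ is processed by $M_1$ before $M_2$, and it is the last item on $M_2$. On $M_1$ it is either the first item, or its duration is increased by $2D$, which we mark by an asterisk. Such a scheme of length at most $C$ gives a routing schedule of makespan at most $C+2D$, as follows. Shift the scheme by $D$. Let $M_2$ go straight to $v$ and perform the outer item on its way home. Let $M_1$ perform the outer item on its way to $v$ or, in the marked case, on an additional round trip from $v$. This can only extend the interval of $a_0$ backwards and that of $b_0$ forwards, so no conflict arises. The same applies to the \emph{mirror image} of a scheme, in which the machines exchange roles.

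Call an item $j\ge1$ \emph{$C$-heavy} if $w_0+w_j>C$, and \emph{$C$-light} otherwise. Let $k\ge0$ be the number of $C$-heavy items, so these are the items $1,\dots,k$.

The next proof adapts the device of \cite[Lemma~4.2]{ChLg} (see also \cite{ChPya17}), in which the critical paths of two schedules add up to the total load.

\begin{lemma}\label{lem:light}
If $W_k\le C$, then a schedule of makespan at most $C+2D$ can be built in linear time.
\end{lemma}

\begin{proof}
Start with the block $Q$ of all heavy items, and add light items to it one at a time while $w_Q\le C$ remains true. If all of them fit, put $X=Y=\emptyset$. Otherwise let $Y$ consist of the first item that does not fit, and let $X$ consist of the remaining light items. In that case $w_0+w_X=A+B-(w_Q+w_Y)<C$. In either case
\[
w_Q\le C,\qquad w_0+w_X\le C,\qquad w_0+w_Y\le C.
\]
These inequalities are unaffected if we exchange the machines and also exchange $X$ with $Y$. So we may assume $a_Y\le b_X$. Consider two schemes:
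\[
\begin{array}{c|l|l|l}
 &M_1&M_2&\text{crossing paths}\\ \hline
S_1&0,X,Y\mid Q&Q\mid X,Y,0&w_0,\quad w_0+w_X+b_Y,\quad w_0+a_X+w_Y,\quad w_Q\\
S_2&0,X\mid Q,Y&Q,Y\mid X,0&w_0,\quad w_0+w_X,\quad w_Q+a_Y,\quad b_Q+w_Y
\end{array}
\]
From $a_Y\le b_X$ we get $w_0+a_X+w_Y\le w_0+w_X+b_Y$ and $b_Q+w_Y\le B$. So the lengths of $S_1$ and $S_2$ are at most $\max\{C,w_0+w_X+b_Y\}$ and $\max\{C,w_Q+a_Y\}$, respectively. Since
\[
(w_0+w_X+b_Y)+(w_Q+a_Y)=A+B\le2C,
\]
one of the two schemes has length at most $C$.
\end{proof}

\begin{lemma}\label{lem:heavy}
If $W_k>C$ and $C\ge\Phi(P)$, then a schedule of makespan at most $C+2D$ can be built in linear time.
\end{lemma}

\begin{proof}
Here $k\ge2$, because $w_1\le C$. Let $Z$ be the block formed by item $0$ and all light items, with item $0$ first on $M_1$ and last on $M_2$. For a heavy item $j$, let $K=K(j)$ be the block of the other heavy items. Then
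\begin{equation}\label{eq:ZK}
w_Z=A+B-W_k<C,\qquad w_K\le A+B-(w_0+w_j)<\min\{A,B\}.
\end{equation}
Consider the following schemes, for all heavy $j$:
\[
\begin{array}{c|l|l|l}
 &M_1&M_2&\text{crossing paths}\\ \hline
S_3&Z\mid 1,\dots,k&1,\dots,k\mid Z&w_Z,\quad b_1+\dots+b_i+a_i+\dots+a_k\ \ (1\le i\le k)\\
S_4(j)&Z\mid j,K&j,K\mid Z&w_Z,\quad w_j+a_K,\quad b_j+w_K\\
S_5(j)&j,Z^*\mid K&K\mid j,Z&w_j+b_Z,\quad a_j+w_Z+2D,\quad w_K
\end{array}
\]
These schemes and their mirror images can all be evaluated in linear total time. Suppose that all of them are longer than $C$. We derive a contradiction from three claims. Each claim remains true when the machines are exchanged.

\smallskip
\textbf{Claim 1.} \emph{Every heavy item $j$ has $b_j>C-A$.}

By \eqref{eq:ZK}, the last two crossing paths of $S_4(j)$ are at most $b_j+A$. One of them exceeds $C$.

\smallskip
\textbf{Claim 2.} \emph{If all operations of heavy items are longer than $C-A$, then $B+2D\le C$.}

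In $S_3$ the crossing path of some heavy item exceeds $C$. This path contains all operations of heavy items except $k-1$ of them. So $W_k>C+(k-1)(C-A)$, that is, $A+(W_k-A)/k>C$. Also $w_0+w_k>C$. Since $\varphi_k(A,B)\le C$, its third term $B+2D$ is at most $C$.

\smallskip
\textbf{Claim 3.} \emph{If $A+2D\le C$, then $a_j>b_i$ for all distinct heavy items $i$ and $j$.}

Both loads of $S_5(j)$ are at most $C$, so $w_j+b_Z>C$ or $a_j+w_Z+2D>C$. We show that the second inequality implies the first. It gives
\[
b_j+w_K=A+B-a_j-w_Z<(A+2D)+B-C\le C.
\]
As $S_4(j)$ is longer than $C$, it follows that $w_j+a_K>C$. Therefore
\[
2C<(a_j+w_Z+2D)+(w_j+a_K)=(A+2D)+(w_j+b_Z),
\]
and $w_j+b_Z>C$. Thus in either case $a_j>C-b_j-b_Z\ge b_K\ge b_i$.

\smallskip
Now assume, without loss of generality, that $A\le B$. By Claim~1 and its mirror image, all operations of heavy items are longer than $C-B$. The mirror image of Claim~2 gives $A+2D\le C$. By Claims~1 and~3, all operations of heavy items are then longer than $C-A$. Claim~2 gives $B+2D\le C$. So Claim~3 and its mirror image both apply, and they yield $a_1>b_2$ and $b_2>a_1$. This is the required contradiction.
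\end{proof}

The three lemmas combine into our main result.

\begin{theorem}\label{th:main}
For every profile $P$, the largest optimal makespan of a regular instance of $RO2|G=tree|R_{\max}$ with profile $P$ equals $\Phi(P)+2D$. It is attained on a network with two nodes. For any instance with profile $P$, a schedule of makespan at most $\Phi(P)+2D$ can be built in $O(n\log n)$ time.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:lower}, and Lemmas~\ref{lem:light} and~\ref{lem:heavy} with $C=\Phi(P)$. The critical node and the items are found in linear time. Sorting is needed only to evaluate \eqref{eq:Phi}.
\end{proof}

\section{Necessary and sufficient conditions of normality}\label{sec:cond}

A profile \emph{forces normality} if all instances with this profile are normal.

\begin{theorem}\label{th:crit}
Let $h$ be the number of indices $j\ge1$ with $w_0+w_j>L$. The profile forces normality if and only if at least one of the following holds:
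\begin{enumerate}
\item $D=0$;
\item $W_h\le L$;
\item $\sigma\ge2D$ and $W_h\le L+(h-1)\sigma$.
\end{enumerate}
For a given regular instance these conditions can be tested in linear time. If one of them holds, a normal schedule can be built in linear time.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:main} we must decide when $\Phi(P)=L$. The terms of \eqref{eq:Phi} with $k>h$ are at most $L$. So if $h\le1$, then $\Phi(P)=L$, and condition~2 holds.

Let $h\ge2$. Then $w_1\le A+B-(w_0+w_2)<L$, so we may assume that $A=L$ and $B=L-\sigma$. For $2\le k\le h$ we have
\begin{align*}
\varphi_k(A,B)>L&\iff W_k>L\ \text{ and }\ 2D>\sigma,\\
\varphi_k(B,A)>L&\iff W_k>L+(k-1)\sigma\ \text{ and }\ D>0.
\end{align*}
For $1\le j\le h$ we have $w_j>L-w_0=\sigma+W_q-L>\sigma$. Hence each right-hand side holds for some $k\le h$ if and only if it holds for $k=h$. Both fail for $k=h$ exactly when one of the three conditions is true.

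The numbers $h$ and $W_h$ can be computed without sorting. The schedule is given by Lemmas~\ref{lem:light} and~\ref{lem:heavy} with $C=L$; their schemes do not depend on the items being sorted.
\end{proof}

In our notation, condition~4 of \cite[Theorem~5.3]{ChLg} asks that $W(G_v)>\frac32L+w_1$ at the critical node. Its sharp form is as follows.

\begin{corollary}\label{cor:one}
A regular instance with $W(G_v)\ge L+w_2$ is normal. In particular, $W(G_v)\ge L+w_1$ is sufficient. For every $\varepsilon>0$ there is a regular instance with $W(G_v)\ge(1-\varepsilon)L+w_1$ that is not normal.
\end{corollary}

\begin{proof}
If $W_q\ge L+w_2$, then $w_0+w_2\le2L-W_q+w_2\le L$. Hence $h\le1$, and condition~2 holds. For the last statement we may take a rational $\varepsilon<\frac12$. The profile with $A=B=L$, $D>0$, $q=2$ and $w_1=w_2=(1-\varepsilon)L$ has $h=2$ and violates all three conditions.
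\end{proof}

By Lemma~\ref{lem:red} and the proof of Corollary~\ref{cor:one}, every instance resolved by reduction is degenerate or satisfies condition~1 or~2. In particular, every instance on a tree with a superoverloaded node can be solved in linear time, without finding the three sets. The inclusion is strict. For an integer $L\ge2$, take the profile with $D>0$, $A=B=L$, $q=L+1$ and $w_1=\dots=w_q=1$. It forces normality, yet by Lemma~\ref{lem:red} no instance with this profile is resolved by reduction.

Theorem~\ref{th:main} also bounds the gap for the profiles that do not force normality.

\begin{corollary}\label{cor:gap}
For a regular instance let $\kappa=\lfloor L/w_1\rfloor+1$, so that $\kappa\ge2$. Then
\[
R^*-\bar R\le\min\Bigl\{2D,\ \max\Bigl\{0,\ \frac{L}{\kappa^2}-\frac{\sigma}{\kappa}\Bigr\}\Bigr\}.
\]
In particular, $R^*-\bar R<w_1^2/L$. For every integer $\kappa\ge2$ and all $L$ and $\sigma$ with $0\le\sigma<L/\kappa$, some instance with these parameters has gap exactly $L/\kappa^2-\sigma/\kappa$.
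\end{corollary}

\begin{proof}
Suppose that $\Phi(P)=L+\gamma$ with $\gamma>0$, and that the maximum in \eqref{eq:Phi} is attained at index $k$. Since $A,B\le L$, we get
\[
\gamma\le2D,\qquad w_0+w_k\ge L+\gamma,\qquad W_k\ge L+k\gamma.
\]
The last inequality implies $kw_1>L$, so $k\ge\kappa$. As in the proof of Theorem~\ref{th:crit}, $A+B=2L-\sigma$. Using $W_{k-1}\ge\frac{k-1}{k}W_k$, we obtain
\[
2L-\sigma\ge(w_0+w_k)+W_{k-1}\ge2L-\frac Lk+k\gamma.
\]
Hence $\gamma\le(L/k-\sigma)/k\le(L/\kappa-\sigma)/\kappa$.

For equality put $\gamma=L/\kappa^2-\sigma/\kappa$. Take $A=L$, $B=L-\sigma$, $2D=\sigma+\gamma$, $q=\kappa$ and $w_1=\dots=w_\kappa=L/\kappa+\gamma$. Then $L/\kappa<w_1\le L/(\kappa-1)$ and $w_0=L-L/\kappa$. All three terms of $\varphi_\kappa(A,B)$ equal $L+\gamma$, and Lemma~\ref{lem:lower} applies.
\end{proof}

Since $\min\{2D,L/4\}\le(L+2D)/5$, the known bound $R^*\le\frac65\bar R$ for trees is a special case. For two nodes, estimates in terms of the total load go back to \cite{ChPya17}.

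\section{The fourth outcome of the reduction}\label{sec:fourth}

One might hope for a better criterion by using the whole network and all job lengths in place of the profile. For reduced instances with equal machine loads we can say exactly what is gained. In this section $a_j$ and $b_j$ again refer to jobs, and $a(U)$, $b(U)$, $d(U)$ denote sums over a set $U$ of jobs.

\begin{theorem}\label{th:lengths}
Fix a chain $(v_0,\dots,v_g)$ whose last edge has positive length. Fix two jobs $J_\alpha$ and $J_\beta$ at $v_g$, a set $O$ of jobs at the other nodes, and all job lengths. Let the total job length be $2L$, and let $\max\{d_\alpha,d_\beta\}\le L<d_\alpha+d_\beta$. Then all instances with these data and $\ell_1=\ell_2$ are normal if and only if
\begin{equation}\label{eq:subset}
d(U)+d_\beta=L\quad\text{for some }U\subseteq O.
\end{equation}
Deciding this property is NP-complete, even with unit edges and one job at each of $v_0,\dots,v_{g-1}$.
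\end{theorem}

\begin{proof}
Let $D$ be the length of the chain. All instances in question have $\ell_1=\ell_2=L$ and $\bar R=L+2D$. Condition \eqref{eq:subset} is symmetric in $\alpha$ and $\beta$, as one sees by replacing $U$ with $O\setminus U$.

Suppose that \eqref{eq:subset} holds. Let $M_1$ perform $O\setminus U$ on its way out, then $J_\alpha$ and $J_\beta$, and then $U$ on its way back. Let $M_2$ perform $U$ on its way out, then $J_\beta$ and $J_\alpha$, and then $O\setminus U$ on its way back. Neither machine waits. The operations $a_\alpha$ and $b_\beta$ end at the same moment, because
\[
a(O\setminus U)+a_\alpha=L-a(U)-a_\beta=b(U)+b_\beta.
\]
Both before and after that moment the machines work on disjoint sets of jobs. So the schedule is feasible and normal.

Conversely, suppose that all these instances are normal. Put $e=d_\alpha+d_\beta-L$, so that $0<e\le\min\{d_\alpha,d_\beta\}$. Choose $b_\alpha=b_\beta=e/2$, and $a_j=0$ for all jobs of $O$. Both loads equal $L$. In a normal schedule each machine travels exactly $2D$ and is never idle. So it stays at $v_g$ only once, after travelling exactly $D$. The stay of $M_1$ is $[D,D+L]$. The stay of $M_2$ is $[D+d(U),D+d(U)+e]$, where $U\subseteq O$ is the set it has processed earlier.

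By symmetry let $a_\alpha$ precede $a_\beta$. Then $b_\beta$ ends no later than $D+a_\alpha$, and $b_\alpha$ starts no earlier than this moment. Since $M_2$ is not idle, $d(U)+e/2=a_\alpha=d_\alpha-e/2$. This is \eqref{eq:subset}.

Condition \eqref{eq:subset} puts the problem in NP. Given an instance $c_1,\dots,c_g$ of \textsc{Partition} with sum $2c>0$, place a job of length $c_i$ at $v_{i-1}$ and put $d_\alpha=d_\beta=2c$. Then $L=3c$, and \eqref{eq:subset} asks for a subset with sum $c$.
\end{proof}

So, unless $\mathrm P=\mathrm{NP}$, Theorem~\ref{th:crit} has no polynomially testable counterpart that is necessary and sufficient for the full data seen by the reduction.

We turn to the frequency of the fourth outcome.

\begin{theorem}\label{th:random}
Fix $p>0$. For each $n$ take $n$ labelled nodes, one of them the depot, and place at each node one arbitrary job of length at most $p$. Then join the nodes by a uniformly random tree with unit edges. With probability $1-o(1)$ as $n\to\infty$, the instance is regular and is not resolved by reduction. If $\ell_1=\ell_2$, then with probability $1-o(1)$ its profile does not force normality.
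\end{theorem}

\begin{proof}
Put $\mu=4+(\ell_1+\ell_2)/n$, so that $4\le\mu\le4+p$. Let $\rho=\max\{\ell_1,\ell_2\}+2(n-1)$. It suffices to prove the statement along subsequences on which $\rho/(\mu n)$ has a limit $\theta$. Such a limit satisfies $\frac12\le\theta\le\frac{p+2}{p+4}<1$, and $\theta=\frac12$ if $\ell_1=\ell_2$.

\smallskip
\textbf{Weights and sizes.} Let $|G_u|$ be the number of nodes of $G_u$. With probability $1-o(1)$, simultaneously for all $u$,
\begin{equation}\label{eq:conc}
\dist(v_0,u)=O(n^{2/3}),\qquad W(G_u)=\mu|G_u|+O(n^{2/3}).
\end{equation}
The first estimate holds because the height of a random tree has order $\sqrt n$ in probability \cite{ReSz}. For the second, relabel the non-depot nodes of the tree by a uniformly random permutation, which does not change its distribution. The node set of each proper subtree $G_u$ becomes a uniformly random set of non-depot nodes of the same size. Now apply Hoeffding's inequality for sampling without replacement \cite{Ho} and a union bound. For $u=v_0$ we have $W(G)=\mu n-4$. Note that \eqref{eq:conc} implies $\bar R=\rho$ for large $n$.

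\smallskip
\textbf{Forks.} Fix a small $\varepsilon>0$. A \emph{fork} is a node $v$ with an unordered pair of its children, whose subtrees have $r_1$ and $r_2$ nodes, such that
\[
r_1,r_2\le(\theta-\varepsilon)n,\qquad(\theta+\varepsilon)n\le r_1+r_2\le(1-\varepsilon)n,\qquad s:=|G_v|-r_1-r_2\le1/\varepsilon.
\]
These inequalities give $r_1,r_2\ge2\varepsilon n$.

Suppose that $n$ is large, \eqref{eq:conc} holds, and there is a fork with $r_1\ge r_2$. Then $v\ne v_0$, the node $v$ is saturated, and none of its children is. So $v$ is critical and $D>0$. Up to errors $o(n)$,
\[
L=\theta\mu n,\qquad w_1=\mu r_1,\qquad w_2=W_q-w_1=\mu r_2,\qquad w_0=\mu(n-r_1-r_2).
\]
Hence $w_1<L$ and $W_q-w_1<L$. The instance is regular, and by Lemma~\ref{lem:red} it is not resolved by reduction. If $\ell_1=\ell_2$, then also $w_0+w_2>L$, $w_1+w_2>L$ and $\sigma=0<2D$, so all conditions of Theorem~\ref{th:crit} fail.

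It remains to show that the limiting probability of having a fork tends to $1$ as $\varepsilon\to0$.

\smallskip
\textbf{Counting forks.} For large $n$ a tree has at most one fork. Indeed, the subtrees of two fork nodes each contain more than half of the nodes, so they are nested. But no child subtree of a fork node is large enough to contain a fork. The pair of children is unique since $r_1,r_2>1/\varepsilon$. So the probability of having a fork equals the expected number of forks.

Let $\beta_i=i^{i-1}e^{-i}/i!$ for $i\ge1$. These numbers form the Borel distribution, so $\sum_i\beta_i=1$, and Stirling's formula gives $\beta_i\sim(2\pi)^{-1/2}i^{-3/2}$. Put $z=n-s-r_1-r_2$. A tree with a fork splits into rooted trees on $s$, $r_1$ and $r_2$ nodes, and a tree on $z$ nodes that contains the depot and has a marked point of attachment. By Cayley's formula, the expected number of forks with an ordered pair of children and given $(s,r_1,r_2)$ is
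\[
\frac{(n-1)!}{(z-1)!\,s!\,r_1!\,r_2!}\cdot\frac{z^{z-1}s^{s-1}r_1^{r_1-1}r_2^{r_2-1}}{n^{n-2}}
=\frac{z\beta_z\,\beta_s\,\beta_{r_1}\beta_{r_2}}{\beta_n}.
\]
Put $r_1=xn$ and $r_2=yn$. For fixed $\varepsilon$ this expression is uniformly asymptotic to
\[
\frac{\beta_s}{2\pi n^2}\,(xy)^{-3/2}(1-x-y)^{-1/2}.
\]
Sum over $s$, $r_1$ and $r_2$, and divide by $2$ for the order of the children. Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain
\[
I=\frac1{4\pi}\iint\limits_{\substack{x,y<\theta\\ \theta<x+y<1}}\frac{dx\,dy}{(xy)^{3/2}\sqrt{1-x-y}}.
\]
Substitute $t=x+y$, so that $t-\theta<x<\theta$. An antiderivative of $(x(t-x))^{-3/2}$ with respect to $x$ is $2(2x-t)/\bigl(t^2\sqrt{x(t-x)}\bigr)$. Therefore
\[
I=\frac1{\pi\sqrt\theta}\int_\theta^1\Bigl(\frac{2\theta}{t^2}-\frac1t\Bigr)\frac{dt}{\sqrt{(t-\theta)(1-t)}}
=\frac1{\pi\sqrt\theta}\Bigl(2\theta\cdot\frac{\pi(1+\theta)}{2\theta^{3/2}}-\frac{\pi}{\sqrt\theta}\Bigr)=1.\qedhere
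\]
\end{proof}

For $\theta=\frac12$ the existence of a fork reflects Aldous's result \cite{Al} that the centroid splits a large random tree into three macroscopic parts. Theorem~\ref{th:random} does not say that these random instances fail to be normal. It says that the reduction cannot certify their normality and that, for equal machine loads, no criterion based on the profile can.

\section{Conclusion}\label{sec:concl}

We have found the exact worst-case optimum for every profile, and with it the largest class of normal regular instances that can be described in terms of profiles. Any wider class has to use more information. Complete knowledge of the job lengths leads to an NP-hard recognition problem. Conditions on individual operations, such as Kononov's conditions on the diagonal job \cite{Ko}, are not subject to the limits proved here.

Two questions seem natural.

\smallskip
\textbf{Problem 1.} Find an analogue of Theorem~\ref{th:main} for cycles, where the outer item consists of two arcs that a shortest tour cannot serve in one piece.

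\smallskip
\textbf{Problem 2.} Given an arbitrary tree, the job lengths and the machine loads, consider the problem of deciding whether all instances with these data are normal. It is NP-hard by Theorem~\ref{th:lengths}. Does it belong to NP?

\end{document}
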